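\documentclass[letterpaper,11pt,leqno]{amsart}
\usepackage{amsmath,amssymb,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\HH}{\mathcal H}
\newcommand{\prox}{\operatorname{prox}_{\mu\Phi}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\begin{document}

\title[A short proof for the regularized Newton dynamic]
{A short convergence proof for dynamics and forward-backward algorithms
governed by a convex subdifferential and a cocoercive operator}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In a Hilbert space, we consider the inclusion $\partial\Phi(x)+Bx\ni0$,
with $\Phi$ convex and $B$ cocoercive. Abbas and Attouch proved that the
associated regularized Newton dynamic converges weakly to a solution for
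every value of the regularization parameter. We give a short proof of their
theorem. It uses a single smooth Lyapunov function, a quadratic minus a
multiple of the Moreau envelope of $\Phi$, whose decrease follows by
completing a square. The same computation proves their theorem on the
discretized dynamic, and covers the larger range of step sizes that they
conjectured. A variant removes the step size restriction from their theorem
on the proximal-gradient dynamic.
\end{abstract}

\maketitle

\section*{Introduction}

Let $\HH$ be a real Hilbert space, let
$\Phi:\HH\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower
semicontinuous, and let $B:\HH\to\HH$ be $\beta$-cocoercive for some
$\beta>0$, that is,
\[
\ip{Bx-Bx'}{x-x'}\ge\beta\|Bx-Bx'\|^2\qquad\text{for all }x,x'\in\HH .
\]
We are interested in dynamics that solve the inclusion
\begin{equation}\label{pb}
\partial\Phi(x)+Bx\ni0,
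\end{equation}
whose solution set is denoted by $S$. Our aim is to derive the two main
convergence results of Abbas and Attouch \cite{AA}, one in continuous time
and one in discrete time, from one elementary estimate. Statements of
\cite{AA} are numbered as in the arXiv version. None of them is used in our
proofs.

\smallskip

1. The central object is the regularized Newton dynamic
\begin{equation}\label{RN}
v(t)\in\partial\Phi(x(t)),\qquad
\lambda\dot x(t)+\dot v(t)+v(t)+Bx(t)=0,
\end{equation}
which originates in \cite{AS} and \cite{AAS}. Here $\lambda>0$, and we put
$\mu=1/\lambda$. By \cite[Theorem~1.8]{AA}, if $S\neq\emptyset$ then $x(t)$
converges weakly to a point of $S$, while $v(t)$ and $Bx(t)$ converge
strongly. The difficulty is that $\mu$ is arbitrary. For $\mu\le2\beta$ the
map $(I-\mu B)\circ\prox$ is nonexpansive, and the fixed point approach of
Bo\c t and Csetnek \cite{BoCs} applies to $y=x+\mu v$. For large $\mu$, no
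argument based on monotonicity alone can succeed (Remark~\ref{rem:skew}).

The only earlier proof for all $\mu$ that we know of is the one in
\cite{AA}. It makes three successive energy estimates, based on the
nonsmooth chain rule and on $\ip{\dot x}{\dot v}\ge0$, to show that $\dot x$
and $\dot v$ are square integrable. It then applies a decay lemma three
times, and concludes with the maximal monotonicity of $\partial\Phi+B$ and
Opial's lemma. We work instead with the $C^1$ function
\[
E_z(y)=\tfrac12\|y-z\|^2+\gamma\ip{Bz}{y}-(\mu-\gamma)\Phi_\mu(y),
\qquad z\in S,\quad\gamma=\min\{\mu,2\beta\},
\]
where $\Phi_\mu$ is the Moreau envelope of $\Phi$. Its decrease controls the
whole residual $v+Bx$, so one estimate and one decay argument are enough. We
never differentiate $x$, $v$ or $\Phi(x)$ separately, and we need no theorem
on sums of maximal monotone operators. The function $E_z$ interpolates
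between the Bregman distance of \cite{AA} and a squared distance in the
variable $y$ (Remark~\ref{rem:origin}).

\smallskip

2. The explicit Euler scheme for $y$, with step $h>0$, is
\[
\text{(FBN)}\qquad x_k=\prox(y_k),\qquad
y_{k+1}=(1-h)y_k+h(x_k-\mu Bx_k).
\]
Its convergence is proved in \cite[Theorem~2.1]{AA} for $\mu<2\beta$ and
$h<\frac12+\min\{1,\beta/\mu\}$, by means of averaged operators, the
Krasnosel'ski\u{\i}--Mann theorem and an additional Lyapunov sequence. The
method was studied further in \cite{APR} under the name backward-forward.
Dao and Phan \cite{DP}, and Arag\'on-Artacho and Torregrosa-Bel\'en
\cite{AT}, reach $\mu<4\beta$ and $h<2-\mu/(2\beta)$ for general maximal
monotone operators, within three-operator splitting. Here the discrete
theorem costs one more inequality, the convexity inequality for $\Phi_\mu$.
For $\mu\le2\beta$ the resulting estimate is a Fej\'er inequality of the
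kind found in those papers, and we claim no novelty for it. For
$\mu>2\beta$ it gives convergence under the sharp condition $h\mu<2\beta$,
and proves the conjecture in \cite[Remark~2.3\,d)]{AA}. A similar gain from
subdifferential structure was found for Douglas--Rachford splitting with
unequal steps in \cite{NAG} and \cite{Sa}.

\smallskip

3. As a complement, we treat the proximal-gradient dynamic
\begin{equation}\label{PG}
\dot x(t)+x(t)-\prox\bigl(x(t)-\mu Bx(t)\bigr)=0,
\end{equation}
which extends the gradient-projection system of \cite{Ant} and \cite{Bo}.
Convergence is shown in \cite[Theorem~4.2]{AA} when $\mu<4\beta$ or when $B$
is a gradient, and the remaining case is left open in
\cite[Remark~4.3]{AA}. The same completed square covers all cases.

\smallskip

Section~\ref{sec:cont} contains the complete proof of the theorem on
\eqref{RN}. Section~\ref{sec:disc} deals with (FBN), and
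Section~\ref{sec:pg} with \eqref{PG}. We close with two questions that the
method leaves open.

\section{The regularized Newton dynamic in continuous time}\label{sec:cont}

\subsection{Orbits, Moreau envelope}

We recall the basic properties of the envelope
\[
\Phi_\mu(y)=\min_{\xi\in\HH}
\Bigl\{\Phi(\xi)+\tfrac1{2\mu}\|y-\xi\|^2\Bigr\};
\]
see \cite{Mo} or \cite[Chapter~12]{BC}. The minimum is attained at a single
point $x=\prox(y)$, which is characterized by
\begin{equation}\label{minty}
y=x+\mu v\quad\text{for some }v\in\partial\Phi(x).
\end{equation}
The map $\prox$ is nonexpansive. The function $\Phi_\mu$ is convex and
$C^1$, and $\nabla\Phi_\mu(y)=v$.

By the Cauchy--Schwarz inequality, $B$ is $\beta^{-1}$-Lipschitz. Hence the
residual
\[
R(y):=v+Bx,\qquad\text{with $x$ and $v$ given by \eqref{minty}},
\]
is a Lipschitz function of $y$.

An \emph{orbit} of \eqref{RN} is a pair of locally absolutely continuous
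maps $x,v:[0,+\infty[\,\to\HH$ that satisfy the inclusion everywhere and the
equation almost everywhere. For $y=x+\mu v$, the system reads
\begin{equation}\label{ode}
\dot y(t)=-\mu R(y(t)).
\end{equation}
In particular $y$ is $C^1$. By the Cauchy--Lipschitz theorem, exactly one
orbit starts from each point of the graph of $\partial\Phi$.

\subsection{Two consequences of cocoercivity}

From now on,
\[
\gamma:=\min\{\mu,2\beta\},\qquad c:=\gamma-\frac{\gamma^2}{4\beta}>0 .
\]
Completing the square gives, for all $w,r\in\HH$,
\begin{equation}\label{square}
\beta\|w\|^2+\gamma\ip{r-w}{r}
=c\|r\|^2+\beta\bigl\|w-\tfrac{\gamma}{2\beta}r\bigr\|^2\ge c\|r\|^2 .
\end{equation}

\begin{lemma}
Let $z\in S$, $v\in\partial\Phi(x)$ and $r=v+Bx$. Then
\begin{align}
\ip{x-z}{r}&\ge\beta\|Bx-Bz\|^2,\label{one}\\
\ip{x-z+\gamma(v+Bz)}{r}&\ge c\|r\|^2.\label{two}
\end{align}
\end{lemma}

\begin{proof}
Put $w=Bx-Bz$, so that $v+Bz=r-w$. Since $-Bz\in\partial\Phi(z)$, the
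monotonicity of $\partial\Phi$ gives $\ip{x-z}{r-w}\ge0$. Cocoercivity gives
$\ip{x-z}{w}\ge\beta\|w\|^2$. The sum of these inequalities is \eqref{one},
and \eqref{two} follows from \eqref{one} and \eqref{square}.
\end{proof}

\subsection{Convergence of the orbits}

The following is \cite[Theorem~1.8]{AA}.

\begin{theorem}\label{thm:cont}
Assume $S\neq\emptyset$, and let $\lambda>0$ be arbitrary. Then $B$ takes a
single value $\bar b$ on $S$, and every orbit of \eqref{RN} satisfies, as
$t\to+\infty$:

\smallskip
1. $\|v(t)+Bx(t)\|\to0$;

2. $Bx(t)\to\bar b$ strongly;

3. $v(t)\to-\bar b$ strongly;

4. $x(t)$ converges weakly to a point of $S$.
\end{theorem}

\noindent\textbf{A. A preliminary result.}
The passage to the limit is the same in continuous and discrete time, so in
the next lemma $t$ ranges over either $[0,+\infty[$ or $\mathbb N$. The last
step of the proof is Opial's argument \cite{Op}.

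\begin{lemma}\label{lem:limit}
Assume $S\ne\emptyset$. Let $(x_t)$ be bounded, let
$v_t\in\partial\Phi(x_t)$, and suppose that $v_t+Bx_t\to0$ strongly.

i) $B$ takes a single value $\bar b$ on $S$, and $Bx_t\to\bar b$,
$v_t\to-\bar b$ strongly.

ii) If moreover $\ip{x_t}{z'-z}$ converges for all $z,z'\in S$, then $x_t$
converges weakly to a point of $S$.
\end{lemma}

\begin{proof}
By \eqref{one}, $Bx_t\to Bz$ for every $z\in S$. This gives i).

For ii), let $x_{t_n}\rightharpoonup\bar x$ with $t_n\to+\infty$. Since
$Bx_{t_n}$ converges strongly,
\[
\beta\|Bx_{t_n}-B\bar x\|^2\le\ip{Bx_{t_n}-B\bar x}{x_{t_n}-\bar x}\to0,
\]
so $B\bar x=\bar b$. Since $\Phi$ is weakly lower semicontinuous, we can
pass to the limit in
$\Phi(\xi)\ge\Phi(x_{t_n})+\ip{v_{t_n}}{\xi-x_{t_n}}$ for each $\xi\in\HH$,
and we get $-\bar b\in\partial\Phi(\bar x)$. Hence $\bar x\in S$. If $z$ and
$z'$ are two such cluster points, the limit of $\ip{x_t}{z'-z}$ equals both
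$\ip{z}{z'-z}$ and $\ip{z'}{z'-z}$, so $z=z'$. Being bounded with a single
weak sequential cluster point, $x_t$ converges weakly.
\end{proof}

\noindent\textbf{B. The Lyapunov function.}
For $z\in S$ and $y\in\HH$, set
\begin{equation}\label{E}
E_z(y):=\tfrac12\|y-z\|^2+\gamma\ip{Bz}{y}-(\mu-\gamma)\Phi_\mu(y).
\end{equation}

\begin{proposition}\label{prop:E}
The function $E_z$ is bounded from below, has bounded sublevel sets, and
satisfies
\begin{equation}\label{key}
\ip{\nabla E_z(y)}{R(y)}\ge c\|R(y)\|^2\qquad\text{for all }y\in\HH .
\end{equation}
\end{proposition}

\begin{proof}
Since $\gamma\le\mu$ and $\Phi_\mu(y)\le\Phi(z)+\frac1{2\mu}\|y-z\|^2$, we
have
\[
E_z(y)\ge\tfrac{\gamma}{2\mu}\|y-z\|^2+\gamma\ip{Bz}{y}-(\mu-\gamma)\Phi(z).
\]
As $\Phi(z)$ is finite, the first two claims follow. With the notation
\eqref{minty},
\[
\nabla E_z(y)=y-z+\gamma Bz-(\mu-\gamma)v=x-z+\gamma(v+Bz),
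\]
so \eqref{key} is \eqref{two}.
\end{proof}

\noindent\textbf{C. Proof of Theorem \ref{thm:cont}.}
Put $r(t)=R(y(t))=v(t)+Bx(t)$. By \eqref{ode} and \eqref{key}, for every
$z\in S$,
\[
\frac{d}{dt}E_z(y(t))\le-\mu c\,\|r(t)\|^2 .
\]
By Proposition~\ref{prop:E}, it follows that $E_z(y(t))$ converges, that $y$
is bounded, and that $\int_0^\infty\|r\|^2<+\infty$. Then $x=\prox(y)$ and
$\dot y=-\mu R(y)$ are bounded too, so $r=R(y)$ is $L$-Lipschitz in $t$ for
some $L>0$. From $\|r(t+s)\|\ge\|r(t)\|-Ls$ we obtain, as in Barb\u alat's
lemma \cite{Ba},
\begin{equation}\label{barb}
\|r(t)\|^3\le3L\int_t^{\infty}\|r(s)\|^2\,ds\longrightarrow0 .
\end{equation}
This is item~1. Lemma~\ref{lem:limit}\,i) gives items 2 and 3, and shows
that $B$ is constant on $S$. Consequently, for $z,z'\in S$,
\begin{equation}\label{diff}
E_z(y)-E_{z'}(y)=\ip{x+\mu v}{z'-z}+\tfrac12\|z\|^2-\tfrac12\|z'\|^2 .
\end{equation}
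Along the orbit, the left side converges and so does $v$. Hence
$\ip{x(t)}{z'-z}$ converges, and Lemma~\ref{lem:limit}\,ii) gives item~4.
\qed

\begin{remark}\label{rem:origin}
Formula \eqref{E} is affine in $\gamma$. Up to additive constants,
$\gamma=\mu$ gives $\frac12\|y-(z-\mu Bz)\|^2$, and $\gamma=0$ gives the
Bregman distance $\Gamma_z$ of \cite{AA}. Expressing a Bregman distance in
the dual variable is the standard device of mirror descent \cite{NY}. For
$\gamma=2\beta$ we get $G_z+\beta\mu\|v+Bz\|^2$, where $G_z$ is the
auxiliary function in the proof of \cite[Proposition~1.12]{AA}. Thus the
pieces of $E_z$ all occur in \cite{AA}. The simplification comes from
combining them into a smooth function of $y$, for which the pointwise
inequality \eqref{key} holds. Subtracting two Lyapunov functions, as in
\eqref{diff}, is an idea used in \cite{Bo} and \cite[Section~4]{AA}.
\end{remark}

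\begin{remark}\label{rem:skew}
The potential $\Phi$ has to enter the proof. In $\HH=\mathbb C$, viewed as a
real space, replace $\partial\Phi$ by the maximal monotone map
$x\mapsto ix$, and take $Bx=2(1-i)x$, which is $\frac14$-cocoercive. The
system becomes $(\lambda+i)\dot x+(2-i)x=0$. Since
$\operatorname{Re}\frac{2-i}{\lambda+i}=\frac{2\lambda-1}{\lambda^2+1}$,
every nonzero orbit is unbounded when $\lambda<\frac12$.
\end{remark}

\section{The associated forward-backward algorithm}\label{sec:disc}

With $v_k=(y_k-x_k)/\mu\in\partial\Phi(x_k)$ and $r_k=R(y_k)=v_k+Bx_k$, the
algorithm (FBN) reads
\begin{equation}\label{euler}
y_{k+1}=y_k-h\mu\,r_k .
\end{equation}

\noindent\textbf{Hypothesis H.} The set $S$ is nonempty, $\mu>0$, and
\[
0<h<\bar h:=\frac{2c}{\mu}=
\begin{cases}
2-\mu/(2\beta)&\text{if }\mu\le2\beta,\\
2\beta/\mu&\text{if }\mu\ge2\beta.
\end{cases}
\]

The next theorem has the conclusions of \cite[Theorem~2.1]{AA} under a
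weaker hypothesis; see Remark~\ref{rem:range}.

\begin{theorem}\label{thm:disc}
Under Hypothesis {\rm H}, for every sequence generated by {\rm(FBN)} there
is $\bar x\in S$ such that:

\smallskip
a) $y_k$ converges weakly to a point $\bar y$ with $\prox(\bar y)=\bar x$;

b) $x_k$ converges weakly to $\bar x$;

c) $Bx_k\to B\bar x$ strongly;

d) $\sum_k\|x_{k+1}-x_k\|^2\le\sum_k\|y_{k+1}-y_k\|^2<+\infty$, so that both
increments tend strongly to zero;

e) $y_k-x_k\to-\mu B\bar x$ strongly.
\end{theorem}

\begin{proof}
Let $z\in S$. Since $\Phi_\mu$ is convex, $E_z-\frac12\|\cdot\|^2$ is
concave. Hence
$E_z(y+d)\le E_z(y)+\ip{\nabla E_z(y)}{d}+\frac12\|d\|^2$ for all $y$ and
$d$. By \eqref{euler} and \eqref{key},
\[
E_z(y_{k+1})\le E_z(y_k)-h\mu\Bigl(c-\frac{h\mu}2\Bigr)\|r_k\|^2,
\]
and $c-h\mu/2>0$ by Hypothesis H. By Proposition~\ref{prop:E}, $E_z(y_k)$
converges, $(y_k)$ is bounded, and $\sum_k\|r_k\|^2<+\infty$. As $\prox$ is
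nonexpansive, $(x_k)$ is bounded and d) holds.

Lemma~\ref{lem:limit}\,i) gives $Bx_k\to\bar b$ and $v_k\to-\bar b$. Then
\eqref{diff} and Lemma~\ref{lem:limit}\,ii) give
$x_k\rightharpoonup\bar x\in S$. Since $\bar b=B\bar x$, this proves b), c)
and e). Finally,
$y_k=x_k+\mu v_k\rightharpoonup\bar y:=\bar x-\mu B\bar x$, and
$\prox(\bar y)=\bar x$ by \eqref{minty}, because
$-B\bar x\in\partial\Phi(\bar x)$.
\end{proof}

\begin{remark}\label{rem:range}
a) The assumption in \cite{AA} is $s:=\mu/\beta<2$ and
$h<\delta:=\frac12+\min\{1,1/s\}$. It implies $h<\bar h$, because
$\bar h-\delta$ equals $(1-s)/2$ for $s\le1$, and $(s-1)(2-s)/(2s)$ for
$1\le s<2$.

b) The condition conjectured in \cite[Remark~2.3\,d)]{AA} is $0<h<1$ and
$h\mu<2\beta$. It also implies $h<\bar h$, because $\bar h\ge1$ when
$\mu\le2\beta$.

c) For $\mu\ge2\beta$ the bound $\bar h$ is optimal. Indeed, $\Phi=0$ and
$B=I/\beta$ give $y_{k+1}=(1-h\mu/\beta)y_k$, which does not converge if
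$h\mu\ge2\beta$ and $y_0\ne0$.
\end{remark}

\section{The proximal-gradient dynamic with an arbitrary step}
\label{sec:pg}

The vector field of \eqref{PG} is Lipschitz, so its solutions are global and
of class $C^1$.

\begin{theorem}\label{thm:pg}
Assume $S\ne\emptyset$, and let $\mu>0$ be arbitrary. Every solution of
\eqref{PG} satisfies, as $t\to+\infty$:

\smallskip
i) $x(t)$ converges weakly to a point of $S$;

ii) $Bx(t)$ converges strongly to the value $\bar b$ of $B$ on $S$;

iii) $\dot x(t)\to0$ strongly, and $\int_0^\infty\|\dot x\|^2<+\infty$.
\end{theorem}

\begin{proof}
Put $b=Bx$, and write $x-\mu b=p+\mu v$ with $v\in\partial\Phi(p)$, as in
\eqref{minty}. With $r=v+b$, the equation becomes $\dot x=p-x=-\mu r$. For
$z\in S$ set
\[
F_z:=\tfrac12\|x-z\|^2+(\mu-\gamma)K_z,\qquad
K_z:=\tfrac\mu2\|b\|^2-\Phi_\mu(x-\mu b)-\ip{Bz}{x-z}.
\]
The bound $\Phi_\mu(x-\mu b)\le\Phi(z)+\frac1{2\mu}\|x-z-\mu b\|^2$ and the
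inequality $\ip{b-Bz}{x-z}\ge0$ give
\[
F_z\ge\tfrac\gamma{2\mu}\|x-z\|^2-(\mu-\gamma)\Phi(z).
\]
The functions $b$ and $F_z$ are locally Lipschitz in $t$, and
$\ip{\dot x}{\dot b}\ge0$ almost everywhere because $B$ is monotone. Hence,
almost everywhere,
\[
\dot K_z=\mu\ip{b+v}{\dot b}-\ip{v+Bz}{\dot x}
=-\ip{\dot x}{\dot b}+\mu\ip{v+Bz}{r}\le\mu\ip{v+Bz}{r}.
\]
Since $x=p+\mu r$, we also have
\begin{align*}
\ip{x-z}{r}&=\ip{x-z}{b-Bz}+\ip{p-z}{v+Bz}+\mu\ip{v+Bz}{r}\\
&\ge\beta\|b-Bz\|^2+\mu\ip{v+Bz}{r}.
\end{align*}
These two estimates and \eqref{square}, with $w=b-Bz$, yield
\[
\dot F_z\le-\mu\bigl(\beta\|b-Bz\|^2+\gamma\ip{v+Bz}{r}\bigr)
\le-\mu c\|r\|^2 .
\]
Thus $F_z$ converges, $x$ is bounded, and $r$ is square integrable. Since
$r$ is a Lipschitz function of $x$, the velocity $\dot x=-\mu r$ is bounded
and $r$ is Lipschitz in $t$. So \eqref{barb} applies and gives iii).

It follows that $p-x\to0$ and $v+Bp=r+(Bp-Bx)\to0$.
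Lemma~\ref{lem:limit}\,i), applied to $(p,v)$, gives ii). For $z,z'\in S$,
the difference $F_z-F_{z'}$ equals $\ip{x}{z'-z}$ plus a constant. Hence
$\ip{p}{z'-z}$ converges, and Lemma~\ref{lem:limit}\,ii) gives i).
\end{proof}

\begin{remark}
When $\Phi$ is the indicator function of a closed convex set,
$\frac\mu2\|Bx\|^2-\Phi_\mu(x-\mu Bx)$ is Fukushima's regularized gap
function \cite{Fu}. Adding a squared distance to it is a familiar way to
build Lyapunov functions for projection dynamics; see for example
\cite{XLW}. The weight $\mu-\gamma$ is what makes $F_z$ coercive on all of
$\HH$ and strictly decreasing away from equilibrium.
\end{remark}

\section{Perspective}

1. We have kept $\lambda$ constant, as in the convergence theorems of
\cite{AA}. Letting $\lambda(t)\to0$ brings \eqref{RN} closer to Newton's
method. The constant $c=\beta$ in \eqref{key} does not depend on
$\mu\ge2\beta$, but $E_z$ then depends on time, and its coercivity constant
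$\gamma/(2\mu)$ tends to zero. Our argument does not cover this case.

\smallskip

2. The explicit discretization of \eqref{PG} is the relaxed forward-backward
algorithm. Theorem~\ref{thm:pg} suggests that it converges for every $\mu$
when the relaxation parameter is small enough. We have not proved this, nor
determined the admissible range.

\end{document}
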